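# Reachability with Nonnegative Sparse Controls: The Exact Worst-Case Sparsity Without Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a discrete-time linear system with $N$ states and state-transition matrix $A$ is controllable by nonnegative inputs, then $\max\{1,N-\operatorname{Rank}A\}$ active inputs per step are known to suffice. We determine how far this result extends when controllability is not assumed. The goal is to reach from the origin, exactly and in finite time, every state that nonnegative inputs can reach. We show that sparse inputs achieve this if and only if no state is lost by making only the last input sparse. We then compute, for every real $A$, the sparsity level required by the worst input matrix. For nonsingular $A$, one active input always suffices if $A^{-1}$ is a polynomial in $A$ with nonnegative coefficients. Otherwise, some input matrix requires at least $N-2$. For positive systems that reach the whole nonnegative orthant, we find the exact threshold, in which a hitting number replaces the rank. Testing this threshold is coNP-complete.

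## I. Introduction

A limit on the number of simultaneously active actuators can often be offset by taking more time. Joseph [1] proved a strong form of this principle for nonnegative inputs. If the system $(A,B)$ is controllable by nonnegative inputs, it remains controllable with at most $s\ge1$ active inputs per step exactly when $s\ge N-\operatorname{Rank}A$. This threshold does not involve $B$, is computable in polynomial time, and permits $s=1$ whenever $A$ is nonsingular. In this paper, we ask which of these features survive when nonnegative inputs reach only a part of the state space.

### A. Motivation

Many systems with one-directional actuators are not controllable. A heated room, the motivating example of [1], is a case in point. In a heat-conduction model, both $A$ and $B$ are entrywise nonnegative, so the heaters never bring a temperature below its initial ambient value. For such a system, the meaningful question is whether sparsity removes any state that was reachable before. The results of [1] do not answer this question.

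### B. Related work

*1) Sparsity constraint:* The threshold $N-\operatorname{Rank}A$ was found for signed inputs by Joseph and Murthy [2] and carried over to nonnegative inputs in [1], which is the work closest to ours. A recent survey of sparse control is [3]. Reachability under conic constraints, including sparsity, is studied in continuous time in [4]. Olshevsky [5] used hitting sets of eigenvector supports to prove that selecting a smallest fixed set of actuated states is NP-hard. In our setting, the active set may change at every step, and the relevant sets are the supports of the columns of $A$.

*2) Nonnegativity constraint:* Controllability by nonnegative inputs is characterized in [6], [7]. The reachable cone of a system that need not be controllable is studied in [8], and reachability of the orthant in [9]. Schneider [10] related the cone generated by the powers of a matrix to its positive eigenvalues. Linear recursions with nonnegative coefficients were characterized by Roitman and Rubinstein [11], with a correction in [12]. Our spectral conditions for $A^{-1}$ to be a nonnegative polynomial in $A$ belong to this line of work, and we do not claim them as new. We know of no earlier result on the sparsity level that preserves a general reachable cone.

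### C. Our contributions

We first prove, for arbitrary real $A$ and $B$, that sparse inputs preserve the reachable cone if and only if sparsity in the last step does (Theorem 1). This recovers the threshold of [1]. Our main result is the exact worst case over $B$ of the required sparsity level, for every $A$ (Theorem 2). For nonsingular $A$, it takes only the values $1$, $N-2$ and $N-1$. Finally, we give the exact threshold for systems whose reachable cone is the nonnegative orthant (Theorem 3). The polynomial-time test of [1] has no counterpart for these systems unless $\mathrm P=\mathrm{NP}$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbb R^N_+$ | Nonnegative orthant (inequalities are entrywise) |
| $e_j$, $\mathbf 1$ | $j$th unit vector, all-ones vector |
| $b_j$, $B_{\mathcal S}$ | Column $j$ of $B$, columns of $B$ indexed by $\mathcal S$ |
| $\Vert u\Vert_0$ | Number of nonzero entries of $u$ |
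| $\operatorname{Span}_+$ | Set of finite nonnegative combinations, including $0$ |
| $\operatorname{conv}$ | Convex hull |
| $z^\perp$ | The set of $x$ with $z^{\mathsf T}x=0$ |

## II. Nonnegative Sparse Reachability

Let $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times m}$, and consider

$$x_k=Ax_{k-1}+Bu_k,\qquad x_0=0. \tag{1}$$

For an integer $s\ge1$, let $\Omega_s=\{u\in\mathbb R^m_+:\|u\|_0\le s\}$. The states reachable with inputs from $\Omega_s$, in $K$ steps and in any finite number of steps, form the sets

$$\mathcal R_s(K)=\sum_{k=0}^{K-1}A^kB\,\Omega_s,\qquad \mathcal R_s=\bigcup_{K\ge1}\mathcal R_s(K).$$

As in [1], the active inputs may depend on the time and on the target. Without the sparsity constraint, the reachable set is the convex cone

$$\mathcal R=\mathcal R(A,B)=\operatorname{Span}_+\{A^kb_j:\ k\ge0,\ 1\le j\le m\}.$$

This cone need not be closed or finitely generated. We call $A^kb_j$ a *generator of age $k$*. The generators of age at least $K$ positively span $A^K\mathcal R$, and

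$$\mathcal R=B\mathbb R^m_++A\mathcal R. \tag{2}$$

We study the *sparsity threshold* of the system and its worst case over input matrices of all sizes:

$$s^*(A,B)=\min\{s\ge1:\mathcal R_s=\mathcal R\},\qquad \sigma(A)=\sup_{m,\,B}\,s^*(A,B).$$

## III. Preliminaries

We begin with the result that we extend.

**Theorem A ([1]).** *Suppose that $(A,B)$ is controllable using nonnegative inputs, and let $s\ge1$. It is controllable using inputs from $\Omega_s$ if and only if $s\ge N-\operatorname{Rank}A$. This inequality holds whenever $s\ge m-1$.*

We use Carathéodory's theorem for cones: every vector in the positive span of a subset of $\mathbb R^N$ lies in the positive span of at most $N$ of its members. We also need three other classical results.

**Theorem B (colorful Carathéodory theorem [13]).** *If $\mathcal P_0,\dots,\mathcal P_N\subset\mathbb R^N$ and $0\in\operatorname{conv}\mathcal P_i$ for every $i$, then there are $p_i\in\mathcal P_i$ with $0\in\operatorname{conv}\{p_0,\dots,p_N\}$.*

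**Theorem C (Poincaré, Pólya; see [14, Theorem 56]).** *If a monic real polynomial $h$ has no root in $[0,\infty)$, then all coefficients of $(1+t)^nh(t)$ are positive for large $n$.*

**Theorem D (Birkhoff, Vandergraft; see [15]).** *Suppose that a real matrix maps a closed, convex, pointed cone with nonempty interior into itself. Then its spectral radius $\rho$ is an eigenvalue, and no eigenvalue of modulus $\rho$ has a Jordan block larger than the largest block of $\rho$.*

An eigenvalue is *semisimple* if all its Jordan blocks have size one. A *positive eigenvalue* is a real eigenvalue greater than zero.

## IV. Necessary and Sufficient Conditions

The set $\mathcal R_s(K)+A^K\mathcal R$ consists of the states reachable by nonnegative input sequences whose last $K$ terms are $s$-sparse. Our first result shows that these relaxations determine $\mathcal R_s$.

**Theorem 1.** *For all real $A$ and $B$ and every $s\ge1$,*

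$$\mathcal R_s=\bigcap_{K\ge1}\big(\mathcal R_s(K)+A^K\mathcal R\big). \tag{3}$$

*Moreover, the following are equivalent:*

1. $\mathcal R_s=\mathcal R$.
2. $\mathcal R=B\Omega_s+A\mathcal R$.
3. $B\mathbb R^m_+\subseteq B\Omega_s+A\mathcal R$.

*Proof:* See Appendix I.

We make two observations.

- Condition 2 makes the inputs sparse one at a time, going backward from the last. Each step may lengthen the nonsparse part of the sequence, so this procedure need not terminate. The content of (3) is that a finite sparse sequence exists nevertheless.
- If $\mathcal R=\mathbb R^N$, then $A\mathcal R$ is the range of $A$. By (2), the columns of $B$ positively span the quotient of $\mathbb R^N$ by this range, which has dimension $p=N-\operatorname{Rank}A$. Condition 2 holds for $s\ge p$ by Carathéodory's theorem. It fails for $s<p$, since finitely many cones of smaller dimension cannot cover the quotient. Thus $s^*=\max\{1,p\}$, the threshold of Theorem A.

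### A. Worst-case sparsity

We use the following two properties of a real square matrix.

**(P)** It has a positive eigenvalue $\rho$ such that either $\rho$ is not semisimple or some eigenvalue has modulus less than $\rho$.

**(Q)** It has exactly one distinct positive eigenvalue, this eigenvalue is semisimple, and all other eigenvalues have strictly larger modulus.

**Theorem 2.** *Let $A\in\mathbb R^{N\times N}$, and let $N_0\ge0$ be the algebraic multiplicity of its eigenvalue $0$. Then $\sigma(A)=\max\{1,r\}$, where $r$ is as follows.*

*(i) Suppose that $A$ has no positive eigenvalue. Then $r=N_0$ if every Jordan block of the eigenvalue $0$ has size at most two, and $r=N_0-1$ otherwise.*

*(ii) If $A$ has Property (P), then $r=N-1$.*

*(iii) Suppose that $A$ has a positive eigenvalue but not Property (P). Then $r=0$ if $A^q$ has Property (Q) for some integer $q\ge1$, and $r=N-2$ otherwise.*

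*If $r\ge2$, there is a matrix $B$ with exactly $r$ columns such that every nonnegative input sequence reaching $B\mathbf 1$ activates all $r$ inputs in its last step.*

*Proof:* See Appendix II.

The following examples illustrate the theorem.

- Let $N\ge2$, $A=\operatorname{diag}(1,\frac12,\dots,\frac12)$, and $b_j=e_1+e_{j+1}$ for $j<N$. For $z=(1,-1,\dots,-1)^{\mathsf T}$, we have $z^{\mathsf T}A^kb_j=1-2^{-k}$. Since $z^{\mathsf T}B\mathbf 1=0$, a nonnegative sequence reaching $B\mathbf 1$ vanishes before its last step, and its last input is $\mathbf 1$. This system satisfies the Kalman rank condition, so one *signed* input per step controls it [2].
- Every matrix with two distinct positive eigenvalues has $\sigma(A)=N-1$.
- For $N\ge4$, the matrix $\operatorname{diag}(1,-2,-2,\dots,-2)$ has $\sigma=1$, whereas $\operatorname{diag}(1,-1,-2,\dots,-2)$ has $\sigma=N-2$.

For nonsingular matrices, the theorem gives a dichotomy.

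**Corollary 1.** *Let $A$ be nonsingular. If $A^{-1}$ is a polynomial in $A$ with nonnegative coefficients, then $\mathcal R_1=\mathcal R$ for every $B$. Otherwise, $N-2\le\sigma(A)\le N-1$.*

Theorem 2 concerns exact reachability. Under an additional assumption, its lower bound also holds for approximate reachability.

**Corollary 2.** *Let $N\ge3$. Suppose that $A$ has a positive eigenvalue $\rho$ and an eigenvalue of smaller modulus, and that the powers of $A/\rho$ are bounded. Then there is $B\in\mathbb R^{N\times(N-1)}$ such that $B\mathbf 1$ is not in the closure of $\mathcal R_{N-2}$.*

*Proof:* See Appendix VI for both corollaries.

By Perron's theorem, Corollary 2 applies to every matrix with positive entries and $N\ge3$.

### B. Positive systems

Next, we consider systems with $\mathcal R=\mathbb R^N_+$, which is the usual notion of reachability for positive systems [9]. This equality forces $A\ge0$ and $B\ge0$. Define the *hitting number* $\tau(A)$ as the smallest size of a set of row indices that meets the support of every nonzero column of $A$.

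**Theorem 3.** *If $\mathcal R(A,B)=\mathbb R^N_+$, then*

$$s^*(A,B)=\max\{1,\;N-\tau(A)\}.$$

*If $1\le s<s^*(A,B)$, then $\mathcal R_s$ misses a nonempty open subset of the orthant.*

*Proof:* See Appendix V.

For an example, let $G$ be a graph with $N$ vertices, maximum degree at most three, and Laplacian $L_G$. Heat conduction on $G$, with a heater at each vertex, is modeled by

$$A=I-\tfrac18L_G,\qquad B=I. \tag{4}$$

Here $A$ is symmetric, doubly stochastic and positive definite, and $\mathcal R=\mathbb R^N_+$. The column supports of $A$ are the closed neighborhoods in $G$, so $\tau(A)$ is the domination number $\gamma(G)$. For a rod of $N\ge2$ cells, $\gamma(G)=\lceil N/3\rceil$. Some temperature profiles therefore require $\lfloor 2N/3\rfloor$ heaters to operate together, however much time is allowed.

### C. Computational complexity

**Corollary 3.** *Given $s\ge1$ and rational matrices with $\mathcal R(A,B)=\mathbb R^N_+$, deciding whether $\mathcal R_s=\mathcal R$ is coNP-complete. This holds even for the systems (4) on planar graphs.*

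*Proof:* See Appendix VI.

### D. Comparison with nonnegative sparse controllability

- *Nonsingular systems:* Theorem A permits $s=1$ for every nonsingular $A$. For $N\ge4$, this conclusion extends to all input matrices exactly when $A^{-1}$ is a nonnegative polynomial in $A$.
- *One idle actuator:* Under the assumption of Theorem A, $s=m-1$ suffices whenever $m\ge2$. The input matrices in Theorem 2 require $s=m$.
- *Independence of $B$:* The threshold depends only on $A$ both when $\mathcal R=\mathbb R^N$ and when $\mathcal R=\mathbb R^N_+$. A column that vanishes on a maximal independent set of rows is zero, so $\tau(A)\le\operatorname{Rank}A$. Hence the second formula is never smaller than the first.

## V. Conclusions

We determined the worst-case number of simultaneously active nonnegative inputs needed to preserve the reachable cone of a linear system. Without controllability, the threshold $\max\{1,N-\operatorname{Rank}A\}$ can fall short by $N-2$, and the true threshold is hard to compute even for heat-conduction models. We have not bounded the length of the sparse sequences in Theorem 1. The worst-case threshold for approximate reachability, beyond the setting of Corollary 2, is also left for future work.

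## Appendix I: Proof of Theorem 1

The inclusion $\subseteq$ in (3) follows by separating the generators of age less than $K$ from the others. For the reverse inclusion, let $x$ belong to the right-hand side.

Call a finite set $E$ of pairs $(k,j)$ *admissible* if it has at most $s$ pairs of each age $k$, and put

$$\mathcal C(E)=\operatorname{Span}_+\{A^kb_j:(k,j)\in E\}.$$

Then $\mathcal R_s$ is the union of the cones $\mathcal C(E)$ over admissible sets $E$. For every $K$, there is an admissible set $E_K$ with $x\in\mathcal C(E_K)+A^K\mathcal R$. Subsets of admissible sets are admissible, so Carathéodory's theorem lets us assume $|E_K|\le N$.

*Step 1: One admissible set serves all horizons.* Among the sets contained in $E_K$ for infinitely many $K$, choose $E$ of the largest size. This is possible because the empty set qualifies and all sizes are at most $N$. Let $\mathcal K=\{K:E\subseteq E_K\}$. By maximality, each pair outside $E$ belongs to $E_K$ for only finitely many $K\in\mathcal K$.

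Fix $L\ge1$. Only finitely many pairs have age less than $L$. So, for some $K\in\mathcal K$ with $K\ge L$, every pair in $E_K\setminus E$ has age at least $L$. This gives $x\in\mathcal C(E)+A^L\mathcal R$. Hence the convex set $\mathcal Q=x-\mathcal C(E)$ meets $A^L\mathcal R$ for every $L$.

*Step 2: The remainder can be made sparse.* Choose $L_0\ge1$ larger than every age in $E$. For $i=0,\dots,N$ in turn, pick $w_i\in\mathcal Q\cap A^{L_i}\mathcal R$ and write

$$w_i=\frac1{n_i}\sum_{t=1}^{n_i}p_{i,t},\qquad n_i\ge1,$$

where each $p_{i,t}$ is a nonnegative multiple of a generator of age at least $L_i$. Then choose $L_{i+1}$ larger than all these ages.

Each set $\{p_{i,t}-w_i:1\le t\le n_i\}$ has $0$ in its convex hull. By Theorem B, there are indices $t_i$ and weights $\theta_i\ge0$ with sum one such that

$$\sum_{i=0}^N\theta_ip_{i,t_i}=\sum_{i=0}^N\theta_iw_i\in\mathcal Q.$$

Thus $x\in\mathcal C(E)+\sum_i\theta_ip_{i,t_i}$. The $N+1$ additional generators have distinct ages, none of which occurs in $E$. Therefore $x\in\mathcal R_s$, which proves (3).

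*Step 3: The equivalences.* Conditions 2 and 3 are equivalent by (2), because $A\mathcal R+A\mathcal R=A\mathcal R$. Condition 1 implies Condition 2 because $\mathcal R_s\subseteq B\Omega_s+A\mathcal R\subseteq\mathcal R$.

Conversely, Condition 2 gives $A^K\mathcal R=A^KB\Omega_s+A^{K+1}\mathcal R$. By induction, $\mathcal R=\mathcal R_s(K)+A^K\mathcal R$ for every $K$. Condition 1 now follows from (3). ∎

## Appendix II: Proof of Theorem 2

Call $B\in\mathbb R^{N\times m}$ *rigid* for $A$ if, for all $u\in\mathbb R^m$,

$$Bu\in A\,\mathcal R(A,B)\quad\Longrightarrow\quad u\le0.$$

A rigid matrix has independent columns, since $Bu=0$ implies both $u\le0$ and $-u\le0$. Let $r(A)\le N$ be the largest number of columns of a rigid matrix, with $r(A)=0$ if there is none. This number is unchanged by a real similarity or a positive scaling of $A$.

We use five lemmas. The first four are proved in Appendix III and the fifth in Appendix IV.

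**Lemma 1.** *We have $\sigma(A)=\max\{1,r(A)\}$. If $B$ is rigid, the last input $v$ of any nonnegative sequence reaching $B\mathbf 1$ satisfies $v\ge\mathbf 1$.*

**Lemma 2.** *We have $r(A)=N$ if and only if $A^2=0$.*

A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive.

**Lemma 3.** *Let $\mathcal W=z_1^\perp\cap\dots\cap z_c^\perp$, and let $\mathcal O$ be a nonempty relatively open subset of $\mathcal W$. Suppose that, for all $x\in\mathcal O$ and $k\ge1$, either $A^kx=0$ or $(z_1^{\mathsf T}A^kx,\dots,z_c^{\mathsf T}A^kx)$ is lexicographically positive. Then every basis of $\mathcal W$ chosen from $\mathcal O$ forms a rigid matrix, and $r(A)\ge N-c$.*

**Lemma 4.** *Let $C$ be a real square matrix with no eigenvalue in $[0,\infty)$, and let $\mathbb R[C]$ be the space of real polynomials in $C$. For some $T$, the set $\operatorname{conv}\{I,C,\dots,C^T\}$ is a neighborhood of $0$ in $\mathbb R[C]$.*

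**Lemma 5.** *If $N\ge2$ and $A$ has a positive eigenvalue but not Property (P), then $r(A)\le N-2$.*

By Lemma 1, it suffices to show that $r(A)$ equals the number $r$ in the theorem.

We repeatedly use the following fact. Take left eigenvectors $w$ for distinct eigenvalues in the closed upper half-plane, choosing them real for real eigenvalues. The real ones, together with the real and imaginary parts of the others, are linearly independent. Hence there is a real vector $b$ with $w^{\mathsf T}b=1$ for all of them.

### A. Case (i)

After a similarity, $A=\operatorname{diag}(A_0,C)$, where $A_0$ is nilpotent of size $N_0$ and $C$ has no eigenvalue in $[0,\infty)$. Split $B$ into the corresponding row blocks $B_0$ and $B_1$. Let $\mathcal V$ be the linear span of the columns of all $C^kB_1$, $k\ge0$.

Lemma 4 and the relation $C^{-1}\in\mathbb R[C]$ give

$$\operatorname{Span}_+\{C^k:k\ge N\}=C^N\,\mathbb R[C]=\mathbb R[C].$$

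Since $A_0^k=0$ for $k\ge N$, it follows that $\{0\}\times\mathcal V\subseteq A\mathcal R$. Consequently,

$$A\mathcal R=\big(A_0\,\mathcal R(A_0,B_0)\big)\times\mathcal V.$$

As $B_1u\in\mathcal V$ for every $u$, the matrix $B$ is rigid for $A$ exactly when $B_0$ is rigid for $A_0$. Thus $r(A)=0$ if $N_0=0$, and $r(A)=r(A_0)$ otherwise.

If $A_0^2=0$, Lemma 2 gives $r(A_0)=N_0$. If $A_0^2\ne0$, it gives $r(A_0)\le N_0-1$. In the latter case, let $\nu$ be the least integer with $A_0^\nu=0$, and choose $b$ with $A_0^{\nu-1}b\ne0$. The vectors $b,A_0b,\dots,A_0^{\nu-1}b$ are independent. So there is $z$ with $z^{\mathsf T}b=0$ and $z^{\mathsf T}A_0^kb=1$ for $1\le k<\nu$. Lemma 3, applied to a small neighborhood of $b$ in $z^\perp$, gives $r(A_0)\ge N_0-1$.

### B. Case (ii)

Lemma 2 gives $r(A)\le N-1$. Scale $A$ so that the eigenvalue $\rho$ in Property (P) is $1$.

Suppose that $1$ is not semisimple. Then there are independent real vectors $y,z$ with $y^{\mathsf T}A=y^{\mathsf T}$ and $z^{\mathsf T}A=z^{\mathsf T}+y^{\mathsf T}$. On the nonempty set $\mathcal O=\{x\in z^\perp:y^{\mathsf T}x>0\}$, we have $z^{\mathsf T}A^kx=k\,y^{\mathsf T}x>0$ for $k\ge1$.

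Suppose instead that $A$ has an eigenvalue $\lambda$ with $|\lambda|<1$, where we may assume $\operatorname{Im}\lambda\ge0$. Take left eigenvectors $y$ and $w$ for $1$ and $\lambda$, and put

$$z=y-\operatorname{Re}w,\qquad \mathcal O=\{x\in z^\perp:\ y^{\mathsf T}x>|\lambda|\,|w^{\mathsf T}x|\}.$$

The set $\mathcal O$ contains any real $b$ with $y^{\mathsf T}b=w^{\mathsf T}b=1$. For $x\in\mathcal O$ and $k\ge1$,

$$z^{\mathsf T}A^kx=y^{\mathsf T}x-\operatorname{Re}(\lambda^kw^{\mathsf T}x)\ \ge\ y^{\mathsf T}x-|\lambda|\,|w^{\mathsf T}x|>0. \tag{5}$$

In both situations, Lemma 3 gives $r(A)\ge N-1$.

### C. Case (iii)

After scaling, $1$ is the only positive eigenvalue of $A$, it is semisimple, and all eigenvalues have modulus at least one. Let $y$ be a real left eigenvector for $1$.

*First, suppose that $M=A^q$ has Property (Q).* Then $M=I$, or $M$ is similar to $\operatorname{diag}(I,C)$, where the eigenvalues of $C$ lie outside $[0,\infty)$ and have modulus greater than one.

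In the latter case, $C^{-L}\to0$ in $\mathbb R[C]$ as $L\to\infty$. By Lemma 4, $C^{-L}=\sum_{k=0}^T\theta_kC^k$ for some $L\ge1$ and some weights $\theta_k\ge0$ with sum one. Hence $I=\sum_k\theta_kM^{k+L}$, as this identity holds on both diagonal blocks. In either case,

$$I\in\operatorname{Span}_+\{A^k:k\ge1\}. \tag{6}$$

This gives $Be_1\in A\mathcal R$ for every $B$, so $r(A)=0$.

*Now suppose that no power of $A$ has Property (Q).* Then $N\ge2$, and Lemma 5 gives $r(A)\le N-2$. We obtain the reverse inequality from Lemma 3 with $c=2$.

*1) Some eigenvalue $\lambda$ of modulus one is not a root of unity.* We may assume $\operatorname{Im}\lambda>0$. Let $w$ be a left eigenvector for $\lambda$, and put $z_1=y-\operatorname{Re}w$ and $z_2=\operatorname{Im}w$. Then $\mathcal W=\{x:w^{\mathsf T}x=y^{\mathsf T}x\}$. The set $\mathcal O=\{x\in\mathcal W:y^{\mathsf T}x>0\}$ is nonempty, and on it

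$$z_1^{\mathsf T}A^kx=(1-\operatorname{Re}\lambda^k)\,y^{\mathsf T}x>0,\qquad k\ge1.$$

Thus Lemma 3 applies.

*2) All eigenvalues of modulus one are roots of unity.* Let $q$ be the least common multiple of their orders, and put $M=A^q$. Let $\Lambda$ consist of those among them that differ from $1$ and lie in the closed upper half-plane. For each $\lambda\in\Lambda$, choose a left eigenvector $w_\lambda$ of $A$.

Every eigenvalue of $M$ other than $1$ has modulus greater than one. Since $M$ does not have Property (Q), one of the following situations occurs, and we define $z_2$ accordingly.

- The matrix $M$ has a real eigenvalue $\mu>1$, with a real left eigenvector $v$. Put $z_2=v-y$. For $x\in z_2^\perp$,

$$z_2^{\mathsf T}M^nx=(\mu^n-1)\,y^{\mathsf T}x. \tag{7}$$

- The eigenvalue $1$ of $M$ is not semisimple. Then some $\lambda\in\Lambda$ is not a semisimple eigenvalue of $A$. Choose $w_\lambda$ and $g$, both real if $\lambda$ is real, such that $g^{\mathsf T}A=\lambda(g+w_\lambda)^{\mathsf T}$. Then $g^{\mathsf T}A^k=\lambda^k(g+kw_\lambda)^{\mathsf T}$. Put $z_2=\operatorname{Re}g$. For $x\in z_2^\perp$,

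$$z_2^{\mathsf T}M^nx=nq\,\operatorname{Re}(w_\lambda^{\mathsf T}x). \tag{8}$$

In both situations, $M^{\mathsf T}$ fixes $y$ and all the vectors $\operatorname{Re}w_\lambda$ and $\operatorname{Im}w_\lambda$, but it does not fix $z_2$. So $z_2$ lies outside their span. Hence there is a real $b$ with

$$y^{\mathsf T}b=1,\qquad w_\lambda^{\mathsf T}b=1\ \ (\lambda\in\Lambda),\qquad z_2^{\mathsf T}b=0.$$

Put $z_1=\sum_{\lambda\in\Lambda}(y-\operatorname{Re}w_\lambda)$. Then $z_1^{\mathsf T}M=z_1^{\mathsf T}$ and

$$z_1^{\mathsf T}A^kb=\sum_{\lambda\in\Lambda}(1-\operatorname{Re}\lambda^k).$$

This sum is zero for $k=0$, so $b\in\mathcal W$. By the choice of $q$, it is positive for $0<k<q$.

Let $\mathcal O$ be a neighborhood of $b$ in $\mathcal W$ on which $y^{\mathsf T}x$, all $\operatorname{Re}(w_\lambda^{\mathsf T}x)$, and all $z_1^{\mathsf T}A^kx$ with $0<k<q$ are positive. Take $x\in\mathcal O$ and $k\ge1$. If $q$ does not divide $k$, then $z_1^{\mathsf T}A^kx>0$ by periodicity. If $q$ divides $k$, then $z_1^{\mathsf T}A^kx=0$, and $z_2^{\mathsf T}A^kx>0$ by (7) or (8). Thus Lemma 3 applies again, and $r(A)=N-2$. ∎

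## Appendix III: Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $B$ be rigid. If a nonnegative sequence with last input $v$ reaches $B\mathbf 1$, then $B(\mathbf 1-v)\in A\mathcal R$, so $v\ge\mathbf 1$. This proves the second claim, and it shows that $\sigma(A)\ge\max\{1,r(A)\}$.

For the upper bound, let $B$ be arbitrary and put $s=\max\{1,r(A)\}$. Given $u\ge0$, choose $v\ge0$ with the smallest possible support $\mathcal S$ subject to $B(u-v)\in A\mathcal R$. Such vectors exist, since $v=u$ is one.

Suppose that $|\mathcal S|>s$. Then $B_{\mathcal S}$ is not rigid. So there is a vector $w$, supported in $\mathcal S$ and having a positive entry, such that

$$Bw\in A\,\mathcal R(A,B_{\mathcal S})\subseteq A\mathcal R.$$

Put $t=\min\{v_j/w_j:w_j>0\}>0$. The vector $v'=v-tw$ is nonnegative and has smaller support than $v$. Also, $B(u-v')=B(u-v)+tBw\in A\mathcal R$, which contradicts the choice of $v$.

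Hence $v\in\Omega_s$. Condition 3 of Theorem 1 holds, so $s^*(A,B)\le s$. ∎

*Proof of Lemma 2.* Let $B$ be rigid with $N$ columns. It is invertible, so we can put $M=B^{-1}AB$. The columns of $BM=AB$ and of $BM^2=A^2B$ lie in $A\mathcal R$. Rigidity gives $M\le0$ and $M^2\le0$. But $M\le0$ implies $M^2\ge0$. Thus $M^2=0$, and so $A^2=0$.

Conversely, let $A^2=0$. Choose an invertible real $B$ such that $J=B^{-1}(-A)B$ is in Jordan form. Then $J\ge0$ and $A\mathcal R=-BJ\,\mathbb R^N_+$, so $B$ is rigid. ∎

*Proof of Lemma 3.* We have $\dim\mathcal W\ge N-c$, and there is nothing to prove if $\mathcal W=\{0\}$. Otherwise, $\mathcal O$ contains a basis of $\mathcal W$. Let $B$ have such a basis as its columns.

Suppose that $Bu\in A\mathcal R$ and $Bu\ne0$. Then $Bu$ is a nonempty sum of positive multiples of nonzero generators of age at least one. Sums of lexicographically positive vectors are lexicographically positive, so $(z_1^{\mathsf T}Bu,\dots,z_c^{\mathsf T}Bu)\ne0$. This contradicts $Bu\in\mathcal W$. Hence $Bu\in A\mathcal R$ implies $u=0$. ∎

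*Proof of Lemma 4.* Apply Theorem C to the characteristic polynomial of $C$. By the Cayley–Hamilton theorem, we obtain $\sum_{k=0}^Tp_kC^k=0$ with all $p_k>0$, where $I,C,\dots,C^T$ span $\mathbb R[C]$. So $0$ lies in the relative interior of their convex hull. The affine hull of these matrices contains $0$, and therefore equals $\mathbb R[C]$. ∎

## Appendix IV: Proof of Lemma 5

Scale $A$ as in Case (iii), so that $1$ is its only positive eigenvalue, this eigenvalue is semisimple, and all eigenvalues have modulus at least one. In particular, $A$ is nonsingular, and $r(A)\ne N$ by Lemma 2. Suppose that $B$ is rigid with $N-1$ columns. They span a hyperplane $z^\perp$.

*Step 1: The generators of positive age lie strictly on one side of $z^\perp$.* The subspace $\mathcal L=\mathcal R\cap(-\mathcal R)$ satisfies $A\mathcal L\subseteq\mathcal L$. As $A$ is nonsingular,

$$\mathcal L=A\mathcal L\subseteq A\mathcal R. \tag{9}$$

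If $Bu\in A\mathcal R$, then $u\le0$, so both $Bu$ and $-Bu$ lie in $\mathcal R$. By (9), $-Bu\in A\mathcal R$, and rigidity gives $u=0$. Therefore

$$A\mathcal R\cap z^\perp=\{0\}. \tag{10}$$

It follows that $z^{\mathsf T}A^kb_j\ne0$ for all $k\ge1$ and all $j$. Suppose that two of these numbers have opposite signs. Then a positive combination of the two generators lies in $z^\perp$, and it is zero by (10). So some $A^kb_j$ lies in $\mathcal L$. By (9), $b_j\in\mathcal L\subseteq A\mathcal R$, which contradicts (10). Replacing $z$ by $-z$ if necessary, we obtain

$$z^{\mathsf T}A^kb_j>0\qquad\text{for all }k\ge1\text{ and all }j. \tag{11}$$

*Step 2: On a quotient space, the powers of $A$ return to the identity.* The closed convex cone

$$\mathcal P=\{x:\ z^{\mathsf T}A^kx\ge0\text{ for all }k\ge0\}$$

is mapped into itself by $A$. By (11), it contains the basis $b_1,\dots,b_{N-1},Ab_1$, so it has nonempty interior. The subspace $\mathcal U=\mathcal P\cap(-\mathcal P)$ is $A$-invariant and lies in $z^\perp$.

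We pass to the nonzero quotient $\mathbb R^N/\mathcal U$ and mark the induced objects with a bar. In particular, $\bar z$ is the linear functional induced by $z$. The cone $\bar{\mathcal P}$ is closed, convex and pointed, has nonempty interior, and is mapped into itself by $\bar A$.

The minimal polynomial of $\bar A$ divides that of $A$. By Theorem D, the spectral radius of $\bar A$ is a positive eigenvalue of $A$, so it equals $1$. All eigenvalues of $\bar A$ therefore have modulus one. They are all semisimple, again by Theorem D.

Hence the positive and negative powers of $\bar A$ are bounded. Choose a convergent sequence $\bar A^{l_n}$ with $l_n$ strictly increasing, and put $k_n=l_{n+1}-l_n\ge1$. Then $\bar A^{k_n}\to I$ and $\bar A^{-k_n}\to I$. Moreover, $\bar A^{-1}=\lim_n\bar A^{k_n-1}$ maps $\bar{\mathcal P}$ into itself.

*Step 3: A contradiction.* Put $b=B\mathbf 1$, and fix $v$ with $z^{\mathsf T}v=1$. The set $B\mathbb R_+^{N-1}\subseteq\mathcal P$ is a neighborhood of $b$ in $z^\perp$. So $\bar{\mathcal P}$ contains a neighborhood of $\bar b$ in $\ker\bar z$. Define

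$$t_n=z^{\mathsf T}A^{k_n}b,\qquad \bar x_n=\bar A^{k_n}\bar b-t_n\bar v\in\ker\bar z.$$

By (11), $t_n>0$. By Step 2, $t_n\to0$ and $\bar x_n\to\bar b$. Hence, for large $n$, we have $\bar x_n\in\bar{\mathcal P}$, and so $\bar A^{-k_n}\bar x_n\in\bar{\mathcal P}$. Now

$$0=\bar z(\bar b)=\bar z(\bar A^{-k_n}\bar x_n)+t_n\,\bar z(\bar A^{-k_n}\bar v).$$

For large $n$, the first term on the right is nonnegative. The second is positive, because $\bar z(\bar A^{-k_n}\bar v)\to1$. This contradiction proves the lemma. ∎

## Appendix V: Proof of Theorem 3

Call $U\subseteq\{1,\dots,N\}$ *free* if it contains the support of no nonzero column of $A$. Free sets are the complements of hitting sets, so their largest size is $N-\tau(A)$. Since $A,B\ge0$, the following holds for all $u,y\ge0$:

$$\text{if }Bu+Ay\text{ is supported in a free set, then }Ay=0. \tag{12}$$

*Necessity.* Let $s<N-\tau(A)$, and let $U$ be a largest free set. By (12), every point of $B\Omega_s+A\mathbb R^N_+$ supported in $U$ lies in $B\Omega_s$. The latter is a finite union of cones of dimension at most $s<|U|$. It therefore cannot contain all nonnegative vectors supported in $U$.

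So $B\Omega_s+A\mathbb R^N_+$ is a proper subset of the orthant. It contains $\mathcal R_s$, and it is closed, being a finite union of finitely generated cones. Its complement in the orthant thus contains a nonempty open set.

*Sufficiency.* Let $s\ge\max\{1,N-\tau(A)\}$ and $x\ge0$. Choose $y\ge0$ such that $x'=x-Ay$ is nonnegative and has the smallest possible support $U$. The set $U$ is free. Otherwise, we could shrink the support by subtracting a suitable multiple of a nonzero column of $A$ supported in $U$. Hence $|U|\le s$.

For $i\in U$, equation (2) gives $e_i=Bu+Ay'$ with $u,y'\ge0$. By (12), $e_i=Bu$, so some column of $B$ is a positive multiple of $e_i$. Using one such column for each $i\in U$ shows that $x'\in B\Omega_s$. Thus Condition 2 of Theorem 1 holds, and $\mathcal R_s=\mathcal R$. ∎

## Appendix VI: Proofs of the Corollaries

*Proof of Corollary 1.* For nonsingular $A$, the stated condition on $A^{-1}$ is equivalent to (6). If it holds, then $r(A)=0$, and so $\sigma(A)=1$.

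Relation (6) holds in Case (i), since there $\operatorname{Span}_+\{A^k:k\ge1\}=\mathbb R[A]$ by Lemma 4. Appendix II shows that it also holds in the first alternative of Case (iii). So, if (6) fails, one of the remaining alternatives applies. In each of them, $N\ge2$ and $r(A)\in\{N-2,N-1\}$. ∎

*Proof of Corollary 2.* Scale $A$ so that $\rho=1$, which changes neither $\mathcal R$ nor $\mathcal R_s$. Take $z$ and $\mathcal O$ as in (5), and let the columns of $B$ be a basis of $z^\perp$ chosen from $\mathcal O$.

For $k\ge1$, the numbers $z^{\mathsf T}A^kb_j$ are bounded below by a positive constant, and the vectors $A^kb_j$ are bounded. By the triangle inequality, there is $\delta>0$ such that $z^{\mathsf T}x\ge\delta\|x\|$ for all $x\in A\mathcal R$.

Suppose that $Bu_n+x_n\to B\mathbf 1$, with $u_n\in\Omega_{N-2}$ and $x_n\in A\mathcal R$. Applying $z^{\mathsf T}$ gives $z^{\mathsf T}x_n\to0$, so $x_n\to0$. The columns of $B$ are independent, so $u_n\to\mathbf 1\in\mathbb R^{N-1}$. This is impossible, because each $u_n$ has a zero entry. ∎

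*Proof of Corollary 3.* By Theorem 3, $\mathcal R_s\ne\mathcal R$ exactly when there is a free set of size $s+1$. Such a set can be checked in polynomial time, so the problem is in coNP.

For the system (4), we have $\mathcal R_s\ne\mathcal R$ exactly when $\gamma(G)\le N-s-1$. Deciding whether $\gamma(G)\le d$ is NP-complete for planar graphs of maximum degree three [16, Problem GT2]. The instances with $d\ge N-1$ are trivial, and the others reduce to our problem with $s=N-d-1\ge1$. ∎

## References

[1] G. Joseph, "Controllability of a linear system with nonnegative sparse controls," *IEEE Trans. Autom. Control*, vol. 67, pp. 468–473, 2022. arXiv:2002.03978.

[2] G. Joseph and C. R. Murthy, "Controllability of linear dynamical systems under input sparsity constraints," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:1912.12224.

[3] L. Ballotta, G. Joseph, *et al.*, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

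[4] C. Pouchol, E. Trélat, and C. Zhang, "Constructive reachability for linear control problems under conic constraints," arXiv:2405.07684, 2024.

[5] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014. arXiv:1304.3071.

[6] M. E. Evans and D. N. P. Murthy, "Controllability of discrete-time systems with positive controls," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[7] N. K. Son, "Controllability of linear discrete-time systems with constrained controls in Banach spaces," *Control Cybernet.*, vol. 10, 1981.

[8] L. Benvenuti and L. Farina, "The geometry of the reachability set for linear discrete-time systems with positive controls," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[9] P. G. Coxson and H. Shapiro, "Positive input reachability and controllability of positive systems," *Linear Algebra Appl.*, vol. 94, 1987.

[10] H. Schneider, "Geometric conditions for the existence of positive eigenvalues of matrices," *Linear Algebra Appl.*, vol. 38, 1981.

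[11] M. Roitman and Z. Rubinstein, "On linear recursions with nonnegative coefficients," *Linear Algebra Appl.*, vol. 167, 1992.

[12] L. Benvenuti and L. Farina, "Revisiting the linear recursions with nonnegative coefficients problem," *Linear Algebra Appl.*, vol. 530, 2017.

[13] I. Bárány, "A generalization of Carathéodory's theorem," *Discrete Math.*, vol. 40, pp. 141–152, 1982.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[15] J. S. Vandergraft, "Spectral properties of matrices which have invariant cones," *SIAM J. Appl. Math.*, vol. 16, pp. 1208–1222, 1968.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
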